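\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bg}{\boldsymbol{g}}

\title{A Short Proof of Propagation of Chaos\\ for Graphon Quantum Filtering Systems}
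\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amini, Amini, Chalal and Guo introduced a graphon system of quantum filtering equations, showed that it is well posed, and derived it from an observed many-body system with block-wise interactions. We give short, self-contained proofs of both results, for bounded Hamiltonian and measurement operators and a Hilbert--Schmidt pair interaction. Propagation of chaos is proved, as in their work, for perfect detection and pure limiting states. It follows from one elementary lemma on operators whose compression to the limiting state vanishes. No permutation symmetry is used. The proof therefore covers every graphon, with randomly sampled labels for the limiting particles, and for $n$ particles its error is of order $1/n$ plus a cut distance. Well-posedness is proved at every detection efficiency by Picard iteration, without a change of measure.
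\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

The state of $n$ interacting quantum particles lives on a tensor product which is too large to compute with, and a mean-field limit replaces it by one equation per particle. When the particles are observed continuously, both descriptions are stochastic. The conditional state of the whole system solves Belavkin's filtering equation \cite{belavkin}, and the limit, identified by Kolokoltsov \cite{kol21,kol22}, is of McKean--Vlasov type.

For particles coupled through a dense graph with limiting graphon $w$, Amini, Amini, Chalal and Guo \cite{AACG} introduced the system
\begin{equation}\label{eq:graphon}
\begin{aligned}
\dd\gamma_{t,u}={}&-\ii\Big[\tilde H+\int_0^1 w(u,v)A^{\E[\gamma_{t,v}]}\,\dd v,\ \gamma_{t,u}\Big]\dd t
+\Big(L\gamma_{t,u}L^\dagger-\tfrac12\{L^\dagger L,\gamma_{t,u}\}\Big)\dd t\\
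&+\sqrt\eta\,\Big(L\gamma_{t,u}+\gamma_{t,u}L^\dagger-\tr\big((L+L^\dagger)\gamma_{t,u}\big)\gamma_{t,u}\Big)\dd W^u_t,
\qquad u\in I:=[0,1].
\end{aligned}
\end{equation}
Here $\tilde H$ is a bounded Hamiltonian, $L$ is a bounded measurement operator, $\eta\in(0,1]$ is the detection efficiency, and $A^\bullet$ is the mean field of a Hilbert--Schmidt pair interaction. They prove two theorems. The first says that, for Hilbert--Schmidt $L$, the system has a unique strong solution, which is stable under $L^1$ perturbations of $w$. The second concerns $c$ blocks of $N$ particles, with $\eta=1$ and pure, class-wise symmetric initial data. If $\cE(t)$ is the fraction of particles outside their limiting state and $w^{G_{cN}}$ is the step kernel of the graph, it states that
\begin{equation}\label{eq:original}
\E[\cE(t)]\le e^{Ct}\Big(\cE(0)+\|w^{G_{cN}}-w\|_\square+\frac1{\sqrt N}\Big).
\end{equation}

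\paragraph*{Primary contributions.}
We give simpler proofs of both theorems.

The proof of \eqref{eq:original} in \cite{AACG} uses weighted counting operators and their inverses, a shift lemma, symmetry in law and an expansion into sixteen terms. It takes the estimates for the measurement and for the interaction inside a block from earlier papers. We replace all of this by one observation. If $p$ is a projection, $q=\one-p$ and $pXp=0$, then
\[
X=Xq+qXp,
\]
so each part of $X$ carries a factor $q$. Lemma~\ref{lem:centred} turns this into a law of large numbers in an arbitrary entangled state, which bounds the whole interaction at once. The same lemma bounds the measurement term, because that term is a nonnegative quantity minus a product of two expectations of such operators. Blocks and symmetry play no role. For $\eta=1$ and pure limiting states, Theorem~\ref{thm:chaos} thus gives \eqref{eq:original} with $1/(cN)$ in place of $1/\sqrt N$, with $C$ independent of $c$, and for any many-body initial state. With randomly sampled labels it holds for every graphon, a case left open in \cite{AACG}.

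Well-posedness is obtained in \cite{AACG} through a linear equation, a finite-dimensional approximation for positivity, a Girsanov theorem on the Fubini extension and the Yamada--Watanabe theorem. We solve instead a globally Lipschitz equation for a square root of the state. The solution is then strong and positive by construction. The resulting Theorem~\ref{thm:wp} allows any bounded $L$ and gives stability in the cut norm.

Beyond elementary operator theory, the proofs use only It\^o calculus in Hilbert spaces \cite{DZ} and Gr\"onwall's lemma.

\paragraph*{Related literature.}
Counting the particles outside the limiting state is Pickl's idea \cite{pickl,KP}. Kolokoltsov \cite{kol21,kol22} carried it over to observed systems, and the inequality of Lemma~\ref{lem:meas} is his, up to the constant; see also \cite{CAG}. We supply a short proof of it. The homogeneous limit is extended to multiplication potentials by de Bouard, Guo and H\'erouard \cite{BGH}, who follow \cite{kol21,kol22}, and in the survey \cite{kol26}, which relies on stochastic versions of the Knowles--Pickl estimates. Guo \cite{guo} treats mixed states and inefficient detection in finite dimension, by reduction to Kolokoltsov's estimate and by relative entropy. Fluctuations are studied in \cite{kar}. These extensions go in directions which we do not pursue.

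Several devices below are borrowed. Separating the diagonal of a squared sum and commuting projections through the other terms is familiar within Pickl's method, see for instance \cite{MPP}. Site-wise projections are used for a closed lattice system in \cite{FPP}. Random labels appear in classical graphon games \cite{LS}, and Lemma~\ref{lem:cut} adapts a standard cut-norm argument \cite[Chapter~8]{lovasz}. The auxiliary noise for $\eta<1$ comes from \cite{MvH} and is also used in \cite{AACG}. Lifting a mixed state to a Hilbert-space equation with homogeneous coefficients is done in \cite{kol25}, and a fixed-point construction without change of measure is given for pure states in \cite{BGH}. Our uniqueness estimate imitates the test-function arguments of classical filtering.

\paragraph*{Organization.}
Section~\ref{sec:pre} collects the preliminaries and Section~\ref{sec:particles} describes the particle system. Well-posedness is proved in Section~\ref{sec:MF} and propagation of chaos in Section~\ref{sec:chaos}. Section~\ref{sec:end} concludes. Appendix~\ref{sec:app} constructs the one-particle filter.

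\paragraph*{Notation and elementary facts.}
We fix $T>0$ and a separable Hilbert space $\HH=L^2_{\mathbb C}(\mathfrak X,\mu)$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|\,$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The trace class is $\cB_1$, the Hilbert--Schmidt class is $\cB_2$, and $\cS(\HH)$ is the set of states, that is, of positive operators of trace one. A state is pure if it is a rank-one projection. On $\HH^{\otimes n}$, we write $\mathbf O_j$ or $(O)_j$ for $O$ acting on the $j$-th factor, and $\mathbf A_{jk}$ for $A$ acting on the factors $j$ and $k$.

A state $\rho$ defines a seminorm $|X|_\rho:=\|X\rho^{1/2}\|_2$ on bounded operators. It satisfies $|\one|_\rho=1$ and
\begin{equation}\label{eq:CS}
|ZX|_\rho\le\|Z\|\,|X|_\rho,\qquad |\tr(X^\dagger ZY\rho)|\le\|Z\|\,|X|_\rho|Y|_\rho .
\end{equation}
For an orthogonal projection $q$ we have $|q|_\rho^2=\tr(q\rho)$.

\section{Preliminaries}\label{sec:pre}

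\subsection{Quantum filtering}

Fix bounded operators $\tilde H=\tilde H^\dagger$ and $L$ on $\HH$, and $\eta\in(0,1]$. Put $K:=L+L^\dagger$ and
\[
\cL(\rho):=L\rho L^\dagger-\tfrac12\{L^\dagger L,\rho\},\qquad
\cM(\rho):=L\rho+\rho L^\dagger-\tr(K\rho)\rho .
\]
By a \emph{field} we mean a deterministic bounded Borel map $V:[0,T]\to\cB_2$ with self-adjoint values. The filter in the field $V$, driven by a Wiener process $W$, is
\begin{equation}\label{eq:filter}
\dd\gamma_t=\big(-\ii[\tilde H+V_t,\gamma_t]+\cL(\gamma_t)\big)\dd t+\sqrt\eta\,\cM(\gamma_t)\,\dd W_t,
\qquad\gamma_0=\rho_0\in\cS(\HH).
\end{equation}
A solution of this or any other filtering equation is an adapted state-valued process, continuous in $\cB_2$, which satisfies the equation in $\cB_2$.

\begin{remark}\label{rem:apply}
Any bounded linear map $\Lambda$ from $\cB_1$ to a separable Hilbert space, such as a partial trace, may be applied to a filtering equation term by term. Indeed, let $P_k$ be finite-rank projections increasing to $\one$. The map $Y\mapsto\Lambda(P_kYP_k)$ is bounded on $\cB_2$, so it commutes with the integrals. Since $P_kYP_k\to Y$ in $\cB_1$ and the integrands are bounded in $\cB_1$, dominated convergence gives the claim.
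\end{remark}

The next proposition is proved in Appendix~\ref{sec:app}.

\begin{proposition}\label{prop:filter}
\begin{enumerate}
\item[(i)] Equation \eqref{eq:filter} has a solution adapted to $W$. If $\eta=1$ and $\rho_0$ is pure, this solution stays pure.
\item[(ii)] Let $\gamma,\gamma'$ be solutions with data $(V,\rho_0)$ and $(V',\rho_0')$, driven by the same $W$. For $t\le T$,
\begin{equation}\label{eq:lip}
\E\Big[\sup_{s\le t}\|\gamma_s-\gamma'_s\|_2^2\Big]\le C\Big(\|\rho_0-\rho_0'\|_1^2+\int_0^t\|V_s-V'_s\|_2^2\,\dd s\Big),
\end{equation}
where $C$ depends only on $T$, $\|\tilde H\|$, $\|L\|$ and $\sup_s\|V_s\|_2$. In particular, the solution is unique.
\end{enumerate}
\end{proposition}

\subsection{Graphons}

A graphon is a symmetric Borel function $w:I^2\to[0,1]$. The cut norm of a bounded kernel $k$ is
\[
\|k\|_\square:=\sup_{B,B'}\Big|\int_{B\times B'}k(u,v)\,\dd u\,\dd v\Big|\le\|k\|_{L^1},
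\]
the supremum being over Borel sets. Writing $f=\int_0^1\mathbb I_{\{f>s\}}\dd s$, and likewise for $g$, shows that $|\iint k(u,v)f(u)g(v)\,\dd u\,\dd v|\le\|k\|_\square$ for all Borel $f,g:I\to[0,1]$.

\begin{lemma}\label{lem:cut}
If $k:I^2\to[-1,1]$ and $m:I\to\cS(\HH)$ are Borel, then
\[
\int_I\Big\|\int_I k(u,v)\,m_v\,\dd v\Big\|_2^2\dd u\le2\|k\|_\square .
\]
\end{lemma}

\begin{proof}
The left side is the integral over $v'\in I$ of $\iint k(u,v)\,k(u,v')\tr(m_vm_{v'})\,\dd u\,\dd v$. For fixed $v'$, the function $v\mapsto\tr(m_vm_{v'})$ takes values in $[0,1]$, and $u\mapsto k(u,v')$ is a difference of two functions with values in $[0,1]$.
\end{proof}

\subsection{The Fubini extension}

As in \cite{AACG}, the noise in \eqref{eq:graphon} is given on a Fubini extension $(I\times\Omega,\mathcal V,\mathcal P)$, see \cite{sun,SZ}. This space extends the product of a probability space $(\Omega,\mathcal F,\mathbb P)$ with an extension of Lebesgue measure on $I$, and Fubini's theorem holds on it. It carries a $\mathcal V$-measurable map $(u,\omega)\mapsto W^u(\omega)\in\mathcal C([0,T],\mathbb R)$ such that each $W^u$ is a Wiener process. The $W^u$ are essentially pairwise independent, but we shall not need this. Integrals over $I$ refer to the extended measure.

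\section{Observed quantum particles on a graph}\label{sec:particles}

The pair interaction is a self-adjoint Hilbert--Schmidt operator $A$ on $\HH\otimes\HH$, invariant under exchange of the two factors, with kernel $a$. For $\rho\in\cB_2$, the mean-field operator $A^\rho$ has the kernel
\[
A^\rho(x,x'):=\int_{\mathfrak X^2}a(x,y;x',y')\,\rho(y',y)\,\mu(\dd y)\mu(\dd y').
\]
It is linear in $\rho$, and self-adjoint when $\rho$ is. We have
\begin{equation}\label{eq:A}
\|A^\rho\|_2\le\|a\|_2\|\rho\|_2,\qquad
(\one\otimes\gamma)A(\one\otimes\gamma)=A^\gamma\otimes\gamma\quad\text{for pure }\gamma .
\end{equation}
The first relation is the Cauchy--Schwarz inequality. The second follows on inserting the kernel $\gamma(y,y')=\psi(y)\overline{\psi(y')}$.

Divide $I$ into $n$ consecutive intervals $I_1,\dots,I_n$ of length $1/n$, and let $w_n$ be a graphon with a constant value $w_{n,jk}$ on each $I_j\times I_k$. The couplings $\xi_{jk}=\xi_{kj}\in[0,1]$, $j<k$, are independent random variables with $\E[\xi_{jk}]=w_{n,jk}$. This includes both choices made in \cite{AACG}, namely $\xi_{jk}=w_{n,jk}$ and Bernoulli variables.

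The particle system is defined on a filtered probability space with an $n$-dimensional Wiener process $(W^1,\dots,W^n)$. The couplings and the initial state $\brho_0\in\cS(\HH^{\otimes n})$ are $\mathcal F_0$-measurable. Under perfect detection, the conditional state solves
\begin{equation}\label{eq:nbody}
\dd\brho_t=-\ii[\mathbf H^n,\brho_t]\,\dd t+\sum_{j=1}^n\cL_j(\brho_t)\,\dd t+\sum_{j=1}^n\cM_j(\brho_t)\,\dd W^j_t,
\qquad
\mathbf H^n:=\sum_{j=1}^n\tilde{\mathbf H}_j+\frac1n\sum_{j<k}\xi_{jk}\mathbf A_{jk},
\end{equation}
where $\cL_j,\cM_j$ are $\cL,\cM$ with $\mathbf L_j$ in place of $L$. Our estimate holds for any solution of \eqref{eq:nbody}. One is constructed at the end of Appendix~\ref{sec:app}.

\section{The mean-field graphon system}\label{sec:MF}

We allow the initial condition $\gamma_{0,u}=\rho_{0,u}$ to be any Borel map from $I$ to $\cS(\HH)\subset\cB_1$; in \cite{AACG} it is constant. For $m=(m_{t,v})$ put
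\[
V^m_{t,u}:=\int_I w(u,v)A^{m_{t,v}}\,\dd v .
\]
A strong solution of \eqref{eq:graphon} is a $\mathcal V$-measurable family of processes $\gamma_{\cdot,u}$ such that, for every $u$, the process $\gamma_{\cdot,u}$ is adapted to $W^u$ and solves \eqref{eq:filter} with noise $W^u$ and field $V^m_{\cdot,u}$, where $m_{t,v}=\E[\gamma_{t,v}]$.

\begin{theorem}[Well-posedness]\label{thm:wp}
Let $\tilde H$ and $L$ be bounded, $\tilde H$ self-adjoint, $A$ as in Section~\ref{sec:particles} and $\eta\in(0,1]$. For every graphon $w$, the system \eqref{eq:graphon} has a unique strong solution, with values in $\cS(\HH)$. It has the form $\gamma_{\cdot,u}=\Phi(u,W^u)$ with $\Phi$ Borel. The solutions $\tilde\gamma,\hat\gamma$ for two graphons $\tilde w,\hat w$ and the same initial condition satisfy
\[
\int_I\E\Big[\sup_{t\le T}\|\tilde\gamma_{t,u}-\hat\gamma_{t,u}\|_2^2\Big]\dd u\le C\|\tilde w-\hat w\|_\square\le C\|\tilde w-\hat w\|_{L^1},
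\]
with $C=C(T,\|\tilde H\|,\|a\|_2,\|L\|)$.
\end{theorem}

\begin{proof}
\begin{enumerate}
\item \textit{Fixed point.} Consider the Borel maps $m$ from $[0,T]\times I$ to the self-adjoint part of the unit ball of $\cB_2$, and put $d_t(m,m'):=\sup_{s\le t,\,u\in I}\|m_{s,u}-m'_{s,u}\|_2$. This space is complete for $d_T$. By \eqref{eq:A},
\begin{equation}\label{eq:V}
\|V^m_{t,u}\|_2\le\|a\|_2,\qquad\|V^m_{t,u}-V^{m'}_{t,u}\|_2\le\|a\|_2\,d_t(m,m').
\end{equation}
On Wiener space, let $\gamma^{m,u}$ solve \eqref{eq:filter} with data $(V^m_{\cdot,u},\rho_{0,u})$. By \eqref{eq:lip} the solution is continuous in its data, so $u\mapsto\gamma^{m,u}$ is Borel into the separable space of square-integrable $\mathcal C([0,T],\cB_2)$-valued random variables. Hence $\Xi(m)_{t,u}:=\E[\gamma^{m,u}_t]$ maps our space into itself. By \eqref{eq:lip} and \eqref{eq:V},
\[
d_t(\Xi(m),\Xi(m'))^2\le C\int_0^t d_s(m,m')^2\,\dd s .
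\]
Some iterate of $\Xi$ is therefore a contraction, and $\Xi$ has a fixed point $m$.

\item \textit{Measurability.} Approximate $u\mapsto\gamma^{m,u}$ by Borel maps with countably many values, with an $L^2$ error at most $2^{-k}$ for every $u$. The approximations are jointly Borel in $u$ and the Wiener path, and they converge almost surely for every $u$. Let $\Phi$ be their limit where it exists, and the constant path $\rho_{0,u}$ elsewhere. Then $\Phi(u,W^u)$ is $\mathcal V$-measurable and is a strong solution.

\item \textit{Uniqueness.} For two solutions put $f(t):=\sup_u\E[\sup_{s\le t}\|\gamma_{s,u}-\gamma'_{s,u}\|_2^2]$. Their means satisfy $d_t(m,m')^2\le f(t)$. So \eqref{eq:lip} and \eqref{eq:V} give $f(t)\le C\int_0^tf(s)\,\dd s$, and $f=0$.

\item \textit{Stability.} Put $g(t):=\int_I\E[\sup_{s\le t}\|\tilde\gamma_{s,u}-\hat\gamma_{s,u}\|_2^2]\,\dd u$, and let $\tilde m,\hat m$ be the means. The two fields at $(s,u)$ differ by $A^Y$, where
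\[
Y=\int_I(\tilde w-\hat w)(u,v)\,\tilde m_{s,v}\,\dd v+\int_I\hat w(u,v)(\tilde m_{s,v}-\hat m_{s,v})\,\dd v .
\]
By Lemma~\ref{lem:cut} and Jensen's inequality, $\int_I\|Y\|_2^2\,\dd u\le4\|\tilde w-\hat w\|_\square+2g(s)$. Integrate \eqref{eq:lip} over $u$ and apply Gr\"onwall's lemma.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
If $L\in\cB_2$, as in \cite{AACG}, the equation makes sense for processes which are only $\cB_2$-valued. Uniqueness persists among such solutions with bounded self-adjoint means. Indeed, the coefficients of \eqref{eq:filter} are then locally Lipschitz on $\cB_2$. Each component of such a solution therefore coincides with the state-valued solution of Proposition~\ref{prop:filter} in the same field.
\end{remark}

\section{Propagation of chaos}\label{sec:chaos}

In this section $\eta=1$ and every $\rho_{0,u}$ is pure.

\subsection{Limiting particles}

Let $\Phi$ and $m_{t,u}=\E[\gamma_{t,u}]$ be given by Theorem~\ref{thm:wp}. Take $\mathcal F_0$-measurable labels $U_j$, uniform on $I_j$, independent of each other and of the couplings. The $j$-th limiting particle is
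\[
\gamma^j:=\Phi(U_j,W^j).
\]
Conditioning on $U_j$ shows that $\gamma^j$ solves \eqref{eq:filter} with noise $W^j$ and field $V^m_{\cdot,U_j}$. It is pure by Proposition~\ref{prop:filter}, and
\begin{equation}\label{eq:mean}
\E[\gamma^j_t]=n\int_{I_j}m_{t,v}\,\dd v .
\end{equation}
For block-wise data the labels have no effect, see Corollary~\ref{cor:block}. Define commuting projections on $\HH^{\otimes n}$, and the counting functional, by
\[
\bgam_{t,j}:=(\gamma^j_t)_j,\qquad\bg_{t,j}:=\one-\bgam_{t,j},\qquad
D_j(t):=\tr(\bg_{t,j}\brho_t),\qquad\cE_n(t):=\frac1n\sum_{j=1}^nD_j(t).
\]

\subsection{Two lemmas}

\begin{lemma}[Centred operators]\label{lem:centred}
Let $\rho$ be a state, let $(p_k)_{k\in J}$ be finitely many commuting orthogonal projections, and put $q_k:=\one-p_k$. Suppose that $\|X_k\|\le b$, that $p_kX_kp_k=0$, and that $X_k$ commutes with $p_l$ for $l\ne k$. Then
\[
\text{\rm(i)}\quad|\tr(X_k\rho)|\le2b\,|q_k|_\rho,\qquad\qquad
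\text{\rm(ii)}\quad\Big|\sum_{k\in J}X_k\Big|_\rho\le2b\sum_{k\in J}|q_k|_\rho+b\sqrt{|J|}.
\]
\end{lemma}

\begin{proof}
Put $Y_k:=X_kp_k$. Then $Y_k=q_kY_k$ and $X_k=X_kq_k+q_kY_k$, so (i) follows from \eqref{eq:CS}.

Let $s:=\sum_k|q_k|_\rho$. The triangle inequality gives $|\sum_kX_kq_k|_\rho\le bs$. For $k\ne l$,
\[
Y_k^\dagger Y_l=Y_k^\dagger q_kq_lY_l=q_l\,Y_k^\dagger Y_l\,q_k ,
\]
so $|\tr(Y_k^\dagger Y_l\rho)|\le b^2|q_k|_\rho|q_l|_\rho$ by \eqref{eq:CS}. Each diagonal term is at most $b^2$. Hence $|\sum_kY_k|_\rho^2\le b^2(s^2+|J|)$, and (ii) follows.
\end{proof}

\begin{lemma}[Measurement term]\label{lem:meas}
For a pure state $\gamma$ and any state $\sigma$ on $\HH$,
\[
G(\gamma,\sigma):=\tr\big(\cL(\sigma)\gamma+\sigma\cL(\gamma)+\cM(\sigma)\cM(\gamma)\big)\ge-64\|L\|^2\tr\big((\one-\gamma)\sigma\big).
\]
\end{lemma}

\begin{proof}
By cyclicity of the trace,
\begin{align*}
\tr\big(\cL(\sigma)\gamma+\sigma\cL(\gamma)+(L\sigma+\sigma L^\dagger)(L\gamma+\gamma L^\dagger)\big)&=\tr(K\sigma K\gamma),\\
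\tr\big((L\sigma+\sigma L^\dagger)\gamma+\sigma(L\gamma+\gamma L^\dagger)\big)&=\tr(K\{\sigma,\gamma\}).
\end{align*}
In the first line, the terms containing $L^\dagger L$ cancel. Put $\kappa:=\tr(K\gamma)$ and $K_0:=K-\kappa\one$. Since $\cM(\gamma)=L\gamma+\gamma L^\dagger-\kappa\gamma$ and $\cM(\sigma)=(L\sigma+\sigma L^\dagger-\kappa\sigma)-\tr(K_0\sigma)\sigma$, these identities give
\[
G(\gamma,\sigma)=\tr(K_0\sigma K_0\gamma)-\tr(K_0\sigma)\tr\big(\cM(\gamma)\sigma\big).
\]
The first term is nonnegative. As $\gamma$ has rank one, $\gamma K\gamma=\kappa\gamma$, and so $\gamma K_0\gamma=\gamma\cM(\gamma)\gamma=0$. Both $K_0$ and $\cM(\gamma)$ have norm at most $4\|L\|$. By Lemma~\ref{lem:centred}(i), each factor of the second term has modulus at most $8\|L\|\,|\one-\gamma|_\sigma$.
\end{proof}

\subsection{The main estimate}

\begin{theorem}[Propagation of chaos]\label{thm:chaos}
In the setting of Section~\ref{sec:particles}, let $w$ be any graphon, let $\eta=1$, and let the states $\rho_{0,u}$ be pure. For every initial state $\brho_0$ and every $t\le T$,
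\[
\E[\cE_n(t)]\le e^{Ct}\,\E[\cE_n(0)]+(e^{Ct}-1)\Big(\|w_n-w\|_\square+\frac1n\Big),
\qquad C:=11\|a\|_2+64\|L\|^2 .
\]
\end{theorem}

\begin{proof}
We omit the time variable.
\begin{enumerate}
\item \textit{It\^o's formula.} Let $\sigma^j$ be the reduced state of particle $j$, so that $D_j=1-\tr(\gamma^j\sigma^j)$. Take the partial trace of \eqref{eq:nbody}, using Remark~\ref{rem:apply}. The terms $\cL_k(\brho)$ with $k\ne j$ vanish, while $\cL_j(\brho)$ and $\cM_j(\brho)$ become $\cL(\sigma^j)$ and $\cM(\sigma^j)$. The process $\gamma^j$ is driven by $W^j$ alone, and the terms of $\mathbf H^n$ not involving particle $j$ commute with $\bg_j$. The product rule in $\cB_2$ therefore gives
\begin{equation}\label{eq:ito}
\dd D_j=\Big(\ii\tr\big([\mathbf F_j,\bg_j]\brho\big)-G(\gamma^j,\sigma^j)\Big)\dd t+\dd M_j,
\qquad
\mathbf F_j:=\frac1n\sum_{k\ne j}\xi_{jk}\mathbf A_{jk}-\big(V^m_{U_j}\big)_j .
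\end{equation}
Here $M_j$ is a stochastic integral with bounded integrands, hence a martingale. The operator $\mathbf F_j$ is self-adjoint, so by \eqref{eq:CS} and Lemma~\ref{lem:meas} the drift is at most
\begin{equation}\label{eq:drift}
2\sqrt{D_j}\,|\mathbf F_j|_{\brho}+64\|L\|^2D_j .
\end{equation}

\item \textit{The quantum fluctuation.} Write $\mathbf F_j=\frac1n\sum_{k\ne j}X_k+(A^{R_j})_j$, where
\[
X_k:=\xi_{jk}\Big(\mathbf A_{jk}-\big(A^{\gamma^k}\big)_j\Big),\qquad
R_j:=\frac1n\sum_{k\ne j}\xi_{jk}\gamma^k-\int_Iw(U_j,v)\,m_v\,\dd v .
\]
By \eqref{eq:A}, $\|X_k\|\le2\|a\|_2$ and $\bgam_kX_k\bgam_k=0$. Also $X_k$ acts only on the factors $j$ and $k$. Thus Lemma~\ref{lem:centred}(ii) applies to the projections $(\bgam_k)_{k\ne j}$. Since $\sum_k\sqrt{D_k}\le n\sqrt{\cE_n}$, it gives
\[
|\mathbf F_j|_{\brho}\le\|a\|_2\Big(4\sqrt{\cE_n}+\frac2{\sqrt n}+\|R_j\|_2\Big).
\]
Insert this in \eqref{eq:drift}, use $2xy\le x^2+y^2$ three times, and average over $j$. For almost every $t$,
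\begin{equation}\label{eq:ode}
\frac{\dd}{\dd t}\E[\cE_n]\le C\,\E[\cE_n]+\|a\|_2\Big(\frac2n+\frac1n\sum_{j=1}^n\E\|R_j\|_2^2\Big).
\end{equation}

\item \textit{The classical fluctuation.} For $k\ne j$, \eqref{eq:mean} gives $\frac1n\E[\xi_{jk}\gamma^k]=\int_{I_k}w_n(U_j,v)m_v\,\dd v$. Hence
\[
R_j=\frac1n\sum_{k\ne j}\big(\xi_{jk}\gamma^k-\E[\xi_{jk}\gamma^k]\big)
+\int_I(w_n-w)(U_j,v)\,m_v\,\dd v-\int_{I_j}w_n(U_j,v)\,m_v\,\dd v .
\]
The variables $\xi_{jk}\gamma^k$, $k\ne j$, lie in the unit ball of $\cB_2$ and are independent of each other and of $U_j$. The last integral has norm at most $1/n$. Therefore
\[
\E\|R_j\|_2^2\le\frac{n-1}{n^2}+\frac2{n^2}+2n\int_{I_j}\Big\|\int_I(w_n-w)(u,v)\,m_v\,\dd v\Big\|_2^2\dd u .
\]
By Lemma~\ref{lem:cut}, the average over $j$ is at most $2/n+4\|w_n-w\|_\square$.
\end{enumerate}
The right side of \eqref{eq:ode} is thus at most $C\big(\E[\cE_n]+\|w_n-w\|_\square+1/n\big)$, and Gr\"onwall's lemma finishes the proof.
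\end{proof}

We now recover the statement of \cite[Section~5.2]{AACG}. There the limiting states are pure, since they serve as projections, and $\cE(0)$ is to be read as an expectation if the initial state is random.

\begin{corollary}[Block-wise case]\label{cor:block}
Under the assumptions of Theorem~\ref{thm:chaos}, let $n=cN$ and divide $I$ into $c$ equal intervals, the blocks. Suppose that $w$ has a constant value $w_{rs}$ on the product of blocks $r$ and $s$, and that $\rho_{0,u}$ is constant on each block. Then \eqref{eq:original} holds, even with $1/(cN)$ in place of $1/\sqrt N$.
\end{corollary}

\begin{proof}
The field $V^m_{t,u}$ depends only on the block $r$ containing $u$. By uniqueness in Proposition~\ref{prop:filter}, so does $m_{t,u}=:m_{t,r}$, and the field equals $\frac1c\sum_sw_{rs}A^{m_{t,s}}$. Thus $\gamma^j$ does not depend on $U_j$. It is the copy, driven by $W^j$, of the representative filter of its block, which is the limiting particle of \cite{AACG}.

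The functional of \cite{AACG} is
\[
\cE=\sum_{n_1,\dots,n_c=0}^N\frac{n_1+\dots+n_c}{cN}\,\tr\big(\mathbf P_{n_1,\dots,n_c}\,\brho\big),
\]
where $\mathbf P_{n_1,\dots,n_c}$ is the joint spectral projection on which the sum of the $\bg_j$ over block $r$ equals $n_r$ for every $r$. By the spectral theorem, $\cE=\frac1n\sum_j\tr(\bg_j\brho)=\cE_n$. Apply Theorem~\ref{thm:chaos} with $w_n=w^{G_{cN}}$.
\end{proof}

\begin{remark}[The order $1/n$ is optimal]
Take $\HH=\mathbb C^2$, $\tilde H=L=0$, $A=\sigma_z\otimes\sigma_z$ and $w=w_n=1$, and start every particle in the pure state $\frac12(\one+\sigma_x)$. The limiting particles are constant. The terms of $\mathbf H^n$ commute, which gives $\tr((\sigma_x)_j\brho_t)=\cos^{n-1}(2t/n)$. Hence $\cE_n(t)=\frac12\big(1-\cos^{n-1}(2t/n)\big)\sim t^2/n$ as $n\to\infty$.
\end{remark}

\section{Conclusion and perspectives}\label{sec:end}

Lemma~\ref{lem:centred} controls both the interaction and the measurement, and the graph enters only through a variance computation and Lemma~\ref{lem:cut}. This is why general graphons cost no more than block-wise ones. The proof of Theorem~\ref{thm:chaos} does need the limiting states to be projections, so it does not cover propagation of chaos for $\eta<1$. It would be interesting to combine it with the dilation argument of \cite{guo}.

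\appendix

\section{Construction of the one-particle filter}\label{sec:app}

\begin{proof}[Proof of Proposition~\ref{prop:filter}(i)]
We work with the filtration of $W$. Let a second probability space $\Omega'$ carry a Wiener process $Z$, and let $\E'$ denote integration over $\Omega'$ only. On the Hilbert space $\mathcal K:=L^2(\Omega';\cB_2)$ define
\[
\ell(\varphi):=\frac{\operatorname{Re}\langle\varphi,L\varphi\rangle_{\mathcal K}}{\|\varphi\|_{\mathcal K}^2},\qquad\ell(0):=0 .
\]
We have $|\ell|\le\|L\|$, and for $\varphi\ne0$ the derivative of $\ell$ has norm at most $4\|L\|/\|\varphi\|_{\mathcal K}$. Hence $\ell(\varphi)\varphi$ and $\ell(\varphi)^2\varphi$ are globally Lipschitz on $\mathcal K$.

Put $h_t:=\tilde H+V_t$. On $\Omega\times\Omega'$ consider the $\cB_2$-valued equation
\begin{equation}\label{eq:root}
\dd\varphi_t=\Big(-\ii h_t-\tfrac12L^\dagger L+\eta\ell_tL-\tfrac\eta2\ell_t^2\Big)\varphi_t\,\dd t
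+\sqrt\eta\,(L-\ell_t)\varphi_t\,\dd W_t+\sqrt{1-\eta}\,L\varphi_t\,\dd Z_t,
\end{equation}
with $\varphi_0=\rho_0^{1/2}$ and $\ell_t(\omega):=\ell(\varphi_t(\omega,\cdot))$. The coefficients preserve adaptedness and are Lipschitz on $L^2(\Omega\times\Omega';\cB_2)=L^2(\Omega;\mathcal K)$. The usual Picard iteration therefore converges to a continuous solution. Given the bounded process $\ell_t$, the equation is linear with bounded coefficients, so $\sup_t\|\varphi_t\|_2$ has moments of all orders.

By It\^o's formula, $Q:=\varphi\varphi^\dagger$ and $\tr Q=\|\varphi\|_2^2$ satisfy
\begin{align*}
\dd Q&=\big(-\ii[h,Q]+\cL(Q)\big)\dd t+\sqrt\eta\,\big(LQ+QL^\dagger-2\ell Q\big)\dd W+\sqrt{1-\eta}\,\big(LQ+QL^\dagger\big)\dd Z,\\
\dd\tr Q&=\sqrt\eta\,\big(\tr(KQ)-2\ell\tr Q\big)\dd W+\sqrt{1-\eta}\,\tr(KQ)\,\dd Z .
\end{align*}
The operation $\E'$ annihilates the $\dd Z$ integrals and commutes with the others. This is clear for simple integrands and extends by the It\^o isometry. Put $\gamma_t:=\E'[Q_t]$, a continuous positive process adapted to $W$. The definition of $\ell$ says that $\tr(K\gamma)=2\ell\tr\gamma$. The second equation thus gives $\tr\gamma_t=1$, and the first then becomes \eqref{eq:filter}.

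If $\eta=1$, then $\varphi$ does not depend on $\omega'$, so $\gamma=\varphi\varphi^\dagger$. If also $\rho_0$ is pure, then $\varphi_t(\one-\rho_0)$ solves the linear equation \eqref{eq:root} from the initial value $0$, and so vanishes. Hence $\gamma_t$ has rank one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:filter}(ii)]
The difference $\delta:=\gamma-\gamma'$ satisfies
\[
\dd\delta=\big(-\ii[\tilde H+V,\delta]+\cL(\delta)-\ii[V-V',\gamma']\big)\dd t
+\sqrt\eta\,\big(L\delta+\delta L^\dagger-\tr(K\gamma)\delta-\tr(K\delta)\gamma'\big)\dd W .
\]
Let $f(t):=\sup_\Lambda\E[\sup_{s\le t}\|\Lambda\delta_s\|^2]\le4$, where $\Lambda$ runs over the deterministic linear contractions from $\cB_1$ to a separable Hilbert space. Apply such a $\Lambda$ to the equation, using Remark~\ref{rem:apply}. The maps
\[
Y\mapsto\Lambda\big(-\ii[\tilde H+V_s,Y]+\cL(Y)\big),\qquad Y\mapsto\Lambda(LY+YL^\dagger),\qquad Y\mapsto\tr(KY)
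\]
are bounded multiples of contractions of the same kind, so their values at $\delta_s$ have second moments at most $Cf(s)$. Moreover $|\tr(K\gamma)|\le2\|L\|$, $\|\Lambda\gamma'\|\le1$ and $\|\Lambda[V-V',\gamma']\|\le2\|V-V'\|_2$. Doob's inequality and the It\^o isometry give
\[
f(t)\le C\Big(\|\rho_0-\rho_0'\|_1^2+\int_0^t\|V_s-V_s'\|_2^2\,\dd s+\int_0^tf(s)\,\dd s\Big).
\]
Apply Gr\"onwall's lemma, and take for $\Lambda$ the inclusion of $\cB_1$ in $\cB_2$.
\end{proof}

The construction in (i) also solves \eqref{eq:nbody}. Take $\eta=1$, $h=\mathbf H^n$ and $\varphi_0=\brho_0^{1/2}$, and include in \eqref{eq:root} one copy of the terms involving $L$ and $\ell$ for each pair $(\mathbf L_j,W^j)$. The coefficients are still globally Lipschitz, uniformly in the $\mathcal F_0$-measurable data, and $\brho=\varphi\varphi^\dagger$ is a solution.

\end{document}
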